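# Rough Equivalence of Regular Languages and the Limits of Identification from Representative Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification of regular expressions up to rough equivalence, introduced by Brāzma, is considered, and it is asked what such an identification tells about the language. The hull of a language is defined as its least superset that contains $xz$ whenever it contains $xy^nz$ for infinitely many $n$. It is proved that the hull of a regular language is effectively regular, and that it is exactly the information which can be identified from long uniform examples. Rough equivalence is shown not to be transitive. Its transitive closure is equality of hulls, and is PSPACE-complete. Rough equivalence itself is proved to be decidable and 2-EXPSPACE-complete, already over a two-letter alphabet.

## 1 Introduction

It has been known since the work of Gold [8] that positive examples do not suffice to identify regular languages in the limit. One response is to ask for well chosen examples and to accept an approximate answer. Brāzma [4] does both. His teacher writes the language as a finite union of union-free expressions and gives one long example of each, with all loops unfolded a comparable number of times. His learner returns, in polynomial time, an expression *roughly equivalent* to the target.

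For single union-free expressions this notion is generated by five transformations. They are the rules with which McCammond [13] later solved the word problem for $\omega$-terms over aperiodic semigroups, so this syntactic relation is decidable; see also [11]. Two arbitrary regular expressions, however, are roughly equivalent if their languages have *some* union-free decompositions that match component by component. An infinite regular language has infinitely many decompositions, with very different loops. The least number of components is computable [1], but neither this result nor those of [11, 13] tells us when two languages have matching decompositions.

Thus two questions arise which, to our knowledge, have not been considered. What has the learner found out about the language, as opposed to the teacher's way of writing it? And can one decide whether a proposed answer is roughly equivalent to the target?

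Section 3 answers the first question. The learner can compute a canonical regular superset of the target, its hull, and no learner can identify anything more. The hull is a relative of the closure in the profinite group topology [15]. It is computed by adding empty edges to an automaton, as is done for group separation in [17].

Section 4 answers the second. Rough equivalence is decidable, but it is complete for doubly exponential space, whereas exact equivalence is only PSPACE-complete [14]. The algorithm uses Henckell's theorem on aperiodic pointlike sets [9].

## 2 Theoretical Framework

We first recall the notions of [4]. A *$*$-expression* over an alphabet $\Sigma$ is a finite, possibly empty, sequence of letters and *terms* $(T)^*$, where the *body* $T$ is a nonempty $*$-expression. The language of $E$ is $\mathcal L(E)$. We write $E\approx F$ if $E$ can be turned into $F$ by repeatedly applying the following transformations to subexpressions:

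1. $(A^*)^*\leftrightarrow A^*$;
2. $A^*A^*\leftrightarrow A^*$;
3. $A(BA)^*\leftrightarrow (AB)^*A$;
4. $A^*A\leftrightarrow A^*$;
5. $(A^n)^*\leftrightarrow A^*$, for $n\ge1$.

Terms without letters are excluded only for convenience: erasing them preserves languages and respects the transformations.

A *normal form* of a language is any finite union of $*$-expressions, its *components*, that generates the language. Every regular language has one. Regular languages $L,K$, and expressions for them, are *roughly equivalent*, written $L\sim K$, if they have normal forms $E_1\cup\dots\cup E_k$ and $F_1\cup\dots\cup F_k$ with $E_i\approx F_i$ for all $i$.

We write $L\preceq K$ if $L$ has a normal form $E_1\cup\dots\cup E_k$ for which there are $F_i\approx E_i$ with $\mathcal L(F_i)\subseteq K$. By joining two lists of pairs we see that $L\sim K$ if and only if $L\preceq K$ and $K\preceq L$.

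Despite its name, $\sim$ is not transitive. For instance,
$$\varepsilon\cup a(aa)^*\ \sim\ a^*\ \sim\ a(aa)^*,$$
where the first step uses the normal form $\varepsilon\cup a^*$. In a normal form of the first language, a component generating $\varepsilon$ must be empty, since otherwise it would generate a nonempty square. No transformation applies to it, so the first and third languages are not roughly equivalent.

Let us call a language $C$ *closed* if, for all words $x,y,z$,
$$xy^nz\in C\text{ for infinitely many }n\quad\Longrightarrow\quad xz\in C.$$
Intersections of closed languages are closed. Hence each language $L$ has a least closed superset $\widehat L$, which we call its *hull*.

**Theorem 1** *If $L$ is accepted by a nondeterministic automaton with $s$ states, then so is $\widehat L$, effectively, and there is a chain $L=L_0\sim L_1\sim\dots\sim L_t=\widehat L$ with $t\le s^2$. Two regular languages are joined by a chain of rough equivalences if and only if their hulls are equal. Deciding this for two regular expressions is PSPACE-complete.*

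An *example* of a $*$-expression is a word obtained by repeatedly replacing a term $T^*$ by some $T^f$. It is *$c$-uniform* if this can be done with positive factors $f$, the largest being at most $c$ times the smallest. Arbitrarily long examples exist only if the expression contains a term. We therefore call a normal form *proper* if each component contains a term.

Let $\Phi$ be any function on the languages having a proper normal form. We call $\Phi$ *identifiable* if there is a map $\mathcal I$, not necessarily computable, with the following property. For every proper normal form $E_1\cup\dots\cup E_k$ of a language $L$ and every $c\ge1$, there is an $l$ such that $\mathcal I(X_1,\dots,X_k)=\Phi(L)$ whenever each $X_i$ is a $c$-uniform example of $E_i$ of length at least $l$.

**Theorem 2** *A function $\Phi$ is identifiable if and only if $\Phi(L)$ depends only on $\widehat L$. The hull itself is identified by an algorithm.*

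**Theorem 3** *Rough equivalence of two regular expressions is decidable. The problem is 2-EXPSPACE-complete under polynomial-time reductions, even over a two-letter alphabet.*

The proofs share three simple lemmas. Write $u\equiv_r v$ if the words $u,v$ satisfy the same first-order sentences of quantifier rank at most $r$, with order and letter predicates. We use the following standard facts [18].

- The relation $\equiv_r$ is a congruence, and $u^N\equiv_r u^{N+1}$ for $N\ge2^r$.
- If $u_1\cdots u_k\equiv_{r+k}v$ and $r\ge1$, then $v=v_1\cdots v_k$ with $u_i\equiv_r v_i$. This follows by playing the ends of the factors in the Ehrenfeucht–Fraïssé game.
- A regular language is first-order definable if and only if its syntactic monoid is aperiodic.

Let $E^{[N]}$ be the example of $E$ with all factors equal to $N$. The *trunk* of $E$ is the word formed by its letters outside all terms.

**Lemma 1** *If $E\approx F$ and $N\ge2^r$, then $E^{[N]}\equiv_rF^{[N]}$.*

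*Proof.* Transformation 3 does not change this example. The others exchange subwords $u^N$ with $u^{N^2}$, $u^{2N}$, $u^{N+1}$ or $u^{nN}$. ∎

**Lemma 2** *If $w\in\mathcal L(E)$, there is an $E'\approx E$ with trunk $w$ and $\mathcal L(E')\subseteq\mathcal L(E)$.*

*Proof.* Use induction on $E$. Only the case $E=T^*$ needs attention. Write $w=w_1\cdots w_k$ with $w_i\in\mathcal L(T)$, take $T_i$ for $w_i$ by induction, and put $E'=T^*T_1\cdots T_k$. ∎

Given $L$ and $K$, a *witness* for a word $w$ is an expression $E=u_0t_1^*u_1\cdots t_k^*u_k$ with trunk $w$, whose bodies $t_i$ are nonempty words, such that $\mathcal L(E)\subseteq L$ and $E^{[n]}\in K$ for all large $n$.

**Lemma 3** *If $L\preceq K$ and $K$ is first-order definable, then every $w\in L$ has a witness.*

*Proof.* By Lemma 2 there are $E_0\approx F$ such that $E_0$ has trunk $w$, $\mathcal L(E_0)\subseteq L$ and $\mathcal L(F)\subseteq K$. Let $K$ be defined with rank $r$, and put $N=2^r$. Obtain $E$ from $E_0$ by replacing each outermost body $T$ by $T^{[N]}$. Then $\mathcal L(E)\subseteq L$, and for $n\ge N$,
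$$E^{[n]}\equiv_rE^{[N]}=E_0^{[N]}\equiv_rF^{[N]}\in K.\qquad∎$$

## 3 The Hull Algorithm

This section proves Theorems 1 and 2. The procedure in Figure 1 takes a nondeterministic automaton, with $\varepsilon$-edges allowed. If there are $s$ states, it stops after at most $s^2$ rounds.

```
procedure HULL(A) return automaton;
    while there are states p, q and a nonempty word y such that
          A has no ε-edge from p to q, and
          y^n leads from p to q for infinitely many n do;
        add to A an ε-edge from p to q;
    end;
    return A;
end procedure;
```
Figure 1: Procedure **HULL**

For instance, $(ab\cup abb)^*$ is accepted at state $0$ by the automaton with edges $0\xrightarrow{a}1$, $1\xrightarrow{b}0$, $1\xrightarrow{b}2$, $2\xrightarrow{b}0$. Powers of $ab$ give an $\varepsilon$-edge from $0$ to $2$. Then powers of $b$ give one from $1$ to $0$, and all words over $\{a,b\}$ are accepted.

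**Lemma 4** *If $\mathcal A$ accepts $L$, then* **HULL**$(\mathcal A)$ *accepts $\widehat L$.*

*Proof.* Suppose the final automaton accepts $xy^nz$ for infinitely many $n$, with $y\ne\varepsilon$. Infinitely many of these paths have the same state $p$ after $x$ and the same state $q$ before $z$. There is then an $\varepsilon$-edge from $p$ to $q$, so $xz$ is accepted. Thus the final language is closed and contains $\widehat L$.

Conversely, suppose that before some round only words of $\widehat L$ are accepted. We show that this remains true, by induction on the number of times an accepting path uses the new edge. Let a path for $xz$ use it after $x$. Replacing this use by the old paths labelled $y^n$ gives paths with fewer uses. Hence $xy^nz\in\widehat L$ for infinitely many $n$, and $xz\in\widehat L$. ∎

**Lemma 5** *If $K\preceq L$, then $K\subseteq\widehat L$. In particular, roughly equivalent languages have equal hulls.*

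*Proof.* Let $\widehat L$ be accepted with $s$ states. If $xy^nz\in\widehat L$ for one $n\ge s$, then by pumping this holds for infinitely many $n$. Closedness, applied with $xy^j$ in place of $x$, gives $xy^jz\in\widehat L$ for all $j\ge0$. So $y^s$ and $y^{s+1}$ are syntactically equivalent, and $\widehat L$ is first-order definable.

Since $K\preceq\widehat L$, Lemma 3 writes any $w\in K$ as $u_0\cdots u_k$ with $u_0t_1^nu_1\cdots t_k^nu_k\in\widehat L$ for some $n\ge s$. Deleting the powers one at a time gives $w\in\widehat L$. ∎

**Lemma 6** *If* **HULL** *makes $t$ rounds on an automaton for $L$, there is a chain $L=L_0\sim\dots\sim L_t=\widehat L$. If $L$ has a proper normal form, all steps can use proper normal forms.*

*Proof.* Let $\mathcal A_m$ be the automaton after $m$ rounds. Suppose $L_m$ contains its language and has a normal form $N_m$. Let the next round use $p,q,y$. By pumping, there are $i\ge0$ and $j\ge1$ such that all words of $y^i(y^j)^*$ lead from $p$ to $q$ in $\mathcal A_m$.

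Add to $\mathcal A_m$ an edge from $p$ to $q$ labelled by a new letter $\tau$. Let $G$ be a normal form of the set of accepted words containing $\tau$; it may have no components. Consider
$$N_m\cup G[\tau:=y^i(y^j)^*]\qquad\text{and}\qquad N_{m+1}=N_m\cup G[\tau:=y^*].$$
They match component by component, because $y^i(y^j)^*\approx y^*$. The first generates $L_m$. The second generates a language $L_{m+1}$ containing that of $\mathcal A_{m+1}$. Both are proper if $N_m$ is.

Finally, $L_t\supseteq\widehat L$ by Lemma 4, and $L_t\subseteq\widehat L$ by Lemma 5. ∎

The next lemma completes Theorem 1. Its cycle of automata of prime length is the device used for aperiodicity in [6, 3].

**Lemma 7** *Equality of the hulls of two regular expressions is PSPACE-complete.*

*Proof.* Infinitely many $y^n$ lead from $p$ to $q$ exactly when one with $s\le n<2s$ does. We can guess $y$ letter by letter, storing only its Boolean transition matrix. So **HULL** runs in polynomial space, as does the comparison of the two resulting automata.

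For hardness we use the intersection problem [12] for partial two-state automata, each with one initial and one final state, in which every letter acts as the identity or labels exactly one edge. This case is PSPACE-hard. Indeed, take a linear bounded machine whose head always moves and which has one accepting configuration. Use one bit for each pair (cell, symbol) and each pair (head position, state). An instruction at a given position is a letter which tests and sets a few bits and leaves the others alone.

Let $R_1,\dots,R_k$ be expressions for these automata; they have polynomial size. We may assume their languages nonempty and, by repeating an automaton, $k$ prime. With two new bracket letters, put
$$L=([R_1][R_2]\cdots[R_k])^*,\qquad K=([R_1]\cup\dots\cup[R_k])^*.$$
An automaton for $L$ consists of the given automata and states $s_1,\dots,s_k$, with $s_1$ initial and final. The opening bracket leads from $s_i$ to the initial state of automaton $i$. The closing bracket leads from its final state to $s_{i+1}$, with indices modulo $k$.

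If some $u$ belongs to all $R_i$, infinitely many powers of $[u]$ lead from any $s_i$ to any $s_j$. By Lemma 4, $L\subseteq K\subseteq\widehat L$, so the hulls are equal.

Suppose there is no such $u$. Since $K\not\subseteq L$, it suffices to show that $L$ is closed. Let *part* $i$ consist of $s_i$ and automaton $i$. All letters act as partial injections. On a given part, any word therefore acts as a partial identity or is defined on at most one state.

Let $xy^nz\in L$ for infinitely many $n$, let $p$ be the state after $x$, and let $b$ count the closing brackets in $y$. All states $py^n$ are defined. If $k\nmid b$, they visit every part. The word $yy$ then contains a block $[u]$ which is read from every $s_i$, a contradiction. So $k\mid b$. Then $p$ and $py$ lie in the same part, and $y$ is defined on both. Hence $py=p$ and $xz\in L$. ∎

*Proof of Theorem 2.* By [4, Corollary 1], an algorithm given sufficiently long $c$-uniform examples of the components outputs an expression roughly equivalent to the target $L$. By Lemmas 4 and 5, we can compute $\widehat L$ from it. So every function of the hull is identifiable.

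Conversely, let $\Phi$ be identifiable. By Lemma 6, to prove $\Phi(L)=\Phi(\widehat L)$ it suffices to show that $\Phi$ is unchanged by one transformation in one component of a proper normal form. Transformations preserve properness, and the first three preserve the language.

For transformations 4 and 5, let $E$ be the version of the component with $A^*A$ or $(A^n)^*$, and $F$ the version with $A^*$. Then $E^{[N]}$ is also an example of $F$, with factors among $N$, $N+1$ and $nN$. Unfold all other components with factor $N$. As $N$ grows we obtain arbitrarily long samples which, for a fixed $c$, are $c$-uniform for both normal forms. So $\Phi$ has the same value on both languages. ∎

Let us note that no fixed chain length suffices in Theorem 1. For $0\le j\le k$, take the first-order definable language
$$C_j=b_k^*\cdots b_1^*\ b_1^*\cdots b_j^*\ b_{j+1}\cdots b_k.$$
Deleting powers of $b_1,b_2,\dots$ in turn shows $\varepsilon\in\widehat{C_0}$. If $K\preceq C_j$ with $j<k$, each body in a witness is a power of one letter. None of the last $k-j-1$ letters of a word in $C_j$ has an equal neighbour, so they belong to the trunk. Thus $K\subseteq C_{j+1}$, and reaching $\varepsilon$ from $C_0$ takes at least $k$ steps.

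## 4 The Decision Algorithm and the Lower Bound

We now prove Theorem 3, beginning with a test for $L\preceq K$. Let $h:\Sigma^*\to M$ be a morphism into a finite monoid recognizing both languages. Subsets of $M$ are multiplied elementwise. Fix $\omega\ge1$ such that $P^\omega$ is idempotent for all $P\subseteq M$, and put $P^\sharp=\bigcup_{n\ge\omega}P^n$. Let $\mathcal S$ be the least family containing $\{h(a)\}$ for all $a\in\Sigma$ and closed under product and $\sharp$.

We use Henckell's theorem [9; 10, Theorem 2.3] in its logical form, for which see [16]:

*There is an $r\ge2$ such that the image under $h$ of each $\equiv_r$-class of nonempty words is contained in a member of $\mathcal S$.*

Call $(e,m)$ a *loop pair* if $e^2=e$ and $e,m\in P^\sharp$ for some $P\in\mathcal S$. Let $\Gamma$ be the set of loop pairs. The next proof adapts [2, Theorem 3.1].

**Lemma 8** *For each $\gamma=(e,m)\in\Gamma$ there are nonempty $*$-expressions $A_\gamma\approx B_\gamma$ with $\varepsilon\in\mathcal L(A_\gamma)$, $h(\mathcal L(A_\gamma))=\{1,e\}$ and $h(\mathcal L(B_\gamma))=\{m\}$.*

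*Proof.* Say that a nonempty $G$ *realizes* $P$ if for every $p\in P$ there is a $G_p\approx G$ with $h(\mathcal L(G_p))=\{p\}$. Letters realize the generators of $\mathcal S$, and concatenations realize products.

If $G$ realizes $P$, then $G^*$ realizes $P^\sharp$. Indeed, each $p\in P^\sharp$ is a product $p_1\cdots p_n$ of elements of $P$ with $n\ge|M|$. Two prefixes, of lengths $0\le i<j\le n$, have the same product. Hence
$$G_{p_1}\cdots G_{p_i}\,(G_{p_{i+1}}\cdots G_{p_j})^*\,G_{p_{j+1}}\cdots G_{p_n}\ \approx\ G^*$$
has image $\{p\}$.

Thus each $P\in\mathcal S$ is realized by some $G$. For $e,m\in P^\sharp$, take $U\approx G^*\approx V$ with images $\{e\}$ and $\{m\}$. Put $A_\gamma=U^*$ and $B_\gamma=V$. ∎

On words over $\Sigma\cup\Gamma$ define morphisms $\lambda$ and $\mu$ by
$$\lambda(a)=\{h(a)\},\quad\mu(a)=h(a),\qquad\lambda(e,m)=\{1,e\},\quad\mu(e,m)=m.$$
Let $\pi$ erase the letters of $\Gamma$, and let $D$ be the regular language
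$$D=\{d:\lambda(d)\subseteq h(L),\ \mu(d)\in h(K)\}.$$

**Lemma 9** *The following are equivalent:*

*(a) $L\preceq K$;*

*(b) for each $w\in L$ there are $E\approx F$ with $w\in\mathcal L(E)\subseteq L$ and $\mathcal L(F)\subseteq K$;*

*(c) $L\subseteq\pi(D)$.*

*Proof.* Clearly (a) implies (b).

Assume (b), and take $E,F$ for $w$. By Lemma 2 we may suppose that $E$ has trunk $w$. Write $E=Z_1\cdots Z_k$, each $Z_i$ being a letter or a term. Take $r$ from Henckell's theorem, put $r'=r+k\omega$, and let $N\ge2^{r'}$ be a multiple of $\omega$. Put $z_i=Z_i^{[N]}$. By Lemma 1, $F^{[N]}\equiv_{r'}z_1\cdots z_k$.

If $Z_i$ is a term, then $z_i$ is an $N$-th power. So $e_i=h(z_i)$ is idempotent, and we may replace $z_i$ by $\omega$ copies of itself without changing the $\equiv_{r'}$-class. This gives at most $k\omega$ factors. Split $F^{[N]}$ into corresponding $\equiv_r$-equivalent factors.

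Since $r\ge2$, a letter $Z_i$ corresponds to the same letter. A term $Z_i$ corresponds to $\omega$ words equivalent to $z_i$. Their images lie, together with $e_i$, in one $P\in\mathcal S$. If $m_i$ is the product of these images, then $e_i,m_i\in P^\omega$, so $(e_i,m_i)\in\Gamma$.

Replace each term $Z_i$ by $(e_i,m_i)$, obtaining a word $d$ with $\pi(d)=w$. We have $\lambda(d)\subseteq h(\mathcal L(E))$ and $\mu(d)=h(F^{[N]})$. So $d\in D$, which proves (c).

Assume (c), and take a normal form $G_1\cup\dots\cup G_k$ of $D$. Substitute $A_\gamma$ for each $\gamma$ in $G_i$ to get $E_i$, and $B_\gamma$ to get $F_i$. Then $E_i\approx F_i$. The definition of $D$ gives $\mathcal L(E_i)\subseteq L$ and $\mathcal L(F_i)\subseteq K$. Each $A_\gamma$ generates $\varepsilon$, so the $E_i$ together generate all of $\pi(D)$, and hence all of $L$. ∎

For input expressions of total size $n$, Boolean transition matrices give $|M|\le2^{O(n^2)}$. The sets $\mathcal S$ and $\Gamma$ are computable in time polynomial in $n$ and $2^{|M|}$. The language $\pi(D)$ has a nondeterministic automaton whose states are the pairs $(\lambda(d),\mu(d))$. Condition (c) can be tested in space polynomial in the size of this automaton and in $n$. Testing both directions puts rough equivalence in 2-EXPSPACE.

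For the lower bound we use an intermediate problem. A *colouring system* over $\Delta$ has a finite set $Q$ of colours, subsets $I,J\subseteq Q$, and a regular expression $R_{cc'}$ over $\Delta$ for each $c,c'\in Q$. A *colouring* of $a_1\cdots a_m$ assigns colours $c_0,\dots,c_m$ to its gaps, including the two ends, so that
$$c_0\in I,\qquad c_m\in J,\qquad a_{i+1}\cdots a_j\in R_{c_ic_j}\ \text{ for all }i<j.$$

The following lemma uses the usual scheme of detecting faults in a tiling; compare the 2-EXPSPACE bound in [5].

**Lemma 10** *For each $Z$ in 2-EXPSPACE, a colouring system can be computed from a word $v$ in polynomial time so that the following holds. If $v\notin Z$, every word has a colouring. If $v\in Z$, some word of length at least two has none.*

*Proof.* A tiling system has a set $\Theta$ of tiles, subsets $\Theta_1,\Theta_2$, and relations $H\subseteq(\Theta\cup\{\#\})^2$ and $V\subseteq\Theta^2$. A *picture* is a word $\#r_1\#\cdots\#r_g\#$ with $g\ge1$, rows $r_i\in\Theta^+$, $r_1\in\Theta_1^+$, $r_g\in\Theta_2^+$, and adjacent letters related by $H$. It is a *tiling of width $d$* if all rows have length $d$ and corresponding tiles of consecutive rows are related by $V$.

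The standard simulation of Turing machines [7] gives, in polynomial time, a tiling system and a unary number $n\ge1$ with these properties. If $v\notin Z$, there is no tiling of any width. If $v\in Z$, there is one of width $d<2^{2^{n-1}}$. Add $(\#,\#)$ to $V$.

Let $\Lambda$ be the set of $2n$ literals over $n$ variables. Let $\Delta$ consist of $\Theta$, $\#$, $\Lambda$ and a semicolon. A *name* is a word in $\Lambda^+$. A *cell* is a *head* from $\Theta\cup\{\#\}$ followed by a list of names, each ended by a semicolon. Two cells *match* if every name of one shares a letter with every name of the other.

A word is *well formed* if it is a sequence of cells whose heads $t_1\cdots t_m$ form a picture. Cells $p<q$ are *aligned* if they match and exactly one of $t_{p+1},\dots,t_q$ is $\#$. A word is *faulty* in any of these cases:

1. it is not well formed;
2. its first two cells with head $\#$ do not match;
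3. some cells $p<q<m$ are aligned, and $(t_{p+1},t_{q+1})\notin V$;
4. some cells $p<q<m$ are aligned, and cells $p+1,q+1$ do not match.

*A word that is not faulty gives a tiling.* Its first two $\#$-cells are aligned, say at distance $d+1$. If $p<q<m$ are aligned, then $p+1,q+1$ match and their heads are related by $V$. Both or neither of these heads is $\#$, so $p+1,q+1$ are aligned. By induction, all heads at distance $d+1$ are related by $V$. The picture is therefore a tiling of width $d$.

*A tiling of width $d<2^{2^{n-1}}$ gives a word that is not faulty.* For $\sigma\in\{0,1\}^n$, let $u_\sigma$ list its true literals and $u'_\sigma$ its false literals. Then $u_\sigma$ and $u'_\rho$ share no letter exactly when $\sigma=\rho$. Choose distinct sets $Y_0,\dots,Y_d\subseteq\{0,1\}^n$ of size $2^{n-1}$; there are at least $2^{2^{n-1}}$ such sets.

Regard each $\#$ as column $0$ of a new row. In column $j$, use the names $u_\sigma$ for $\sigma\in Y_j$ in odd rows, and the names $u'_\sigma$ for $\sigma\notin Y_j$ in even rows. Column $i$ of an odd row matches column $j$ of an even row exactly when $Y_i\subseteq Y_j$, that is, when $i=j$. So the aligned cells are exactly the vertical neighbours, and no fault occurs.

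It remains to build a system colouring exactly the faulty words. A nondeterministic automaton of polynomial size guesses a fault and checks everything except the claims about matching. It records these claims by flags on letters.

- To claim that two cells match, it puts $\alpha$ on the first letter of every name in the earlier cell, and $\alpha'$ on the last letter of every name in the later one.
- To claim that two cells do not match, it chooses one name in each. It puts $\beta$ on all letters of the earlier name, and $\beta'$ on all letters of the later one.

Each fault needs at most one claim of each kind, and no letter carries both $\alpha$ and $\beta$. We may assume that each state records the flags of the preceding letter and, by guessing, those of the following letter.

Take the states as colours, with $I,J$ the initial and final states. Let $R_{cc'}$ be the union of the letters on edges from $c$ to $c'$ and the expression
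$$\begin{cases}
\bigcup_{x\in\Lambda}\Lambda^*x\Delta^*x\Lambda^*&\text{if $c$ precedes $\alpha$ and $c'$ follows $\alpha'$},\\[2pt]
\bigcup_{x,x'\in\Lambda,\ x\ne x'}x\Delta^*x'&\text{if $c$ precedes $\beta$ and $c'$ follows $\beta'$},\\[2pt]
\Delta\Delta\Delta^*&\text{otherwise}.
\end{cases}$$
These three expressions generate only words of length at least two. Hence the conditions for $j=i+1$ say that the colouring is a run. The remaining conditions say that every pair of names in the first claim shares a letter, and that the two names in the second claim share none. ∎

Given a colouring system, take $\Delta$ and $Q$ disjoint, put $\Sigma_0=\Delta\cup Q$, and add a new letter $\diamond$. With $B=\bigcup_{c\in Q}c^+$, define expressions of polynomial size:
$$K_0=B(\Delta B)^*,\qquad K=K_0\ \cup\ \Sigma_0^*Q\Sigma_0^*\diamond^+,$$
$$L_0=(I\cup\Delta^+Q)\Big(Q\cup\bigcup_{c,c'}cR_{cc'}c'\Big)^*(J\cup Q\Delta^+),\qquad L=\Delta^*\cup L_0\cup K.$$
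The language $K_0$ consists of the words over $\Sigma_0$ that begin and end with colours, have no two adjacent letters of $\Delta$, and have no two adjacent different colours. In particular, $K$ is first-order definable.

The idea is that $K$ forces a loop into every gap of a word in $\Delta^*$. Loops can be skipped independently, so $L$ can inspect every pair of them.

**Lemma 11** *If every word of $\Delta^*$ has a colouring, then $L\sim K$. If $w\in\Delta^*$ has a witness and $|w|\ge2$, then $w$ has a colouring.*

*Proof.* We have $K\preceq L$ since $K\subseteq L$. For $L\preceq K$ we check Lemma 9(b). For $w\in K$, take $E=F=w$. For $w\in L_0$, take $E=w\diamond^*$ and $F=w\diamond^*\diamond$. For $w=a_1\cdots a_m\in\Delta^*$ with colouring $c_0,\dots,c_m$, take
$$E=(c_0c_0)^*a_1(c_1c_1)^*\cdots a_m(c_mc_m)^*,$$
and obtain $F$ by writing $c_ic_i$ after each term. Then $E\approx F$ and $\mathcal L(F)\subseteq K_0$.

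Every word of $E$ other than $w$ lies in $L_0$. Each block of colours has length at least two, so its first letter can end the preceding factor of $L_0$ and its last letter can begin the next. The letters between them are factors from $Q$. The colouring gives the required conditions on $I$, $J$ and $R_{cc'}$.

Now let $E$ be a witness for $w=a_1\cdots a_m\in\Delta^*$, with $m\ge2$, and fix $n\ge2$ with $E^{[n]}\in K$. Suppose a body $t$ contains $\diamond$. Since $tt$ occurs in a word of $K$, we have $t\in\diamond^+$. Inserting only $t$ into $w$ gives a word with $\diamond$ and no colour, which is not in $L$. So no body contains $\diamond$, and $E^{[n]}\in K_0$.

Consequently, gap $i$ of $w$ contains at least one term, and its last body ends with a colour. Let $t_i$ be the first body in this gap that ends with a colour. In $E^{[n]}$ its first copy is preceded by a letter of $\Delta$ or by nothing, so it also begins with a colour. Since $t_it_i$ occurs in $E^{[n]}$, these two colours coincide. Call the colour $c_i$.

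For $i<j$, insert only $t_i$ and $t_j$ into $w$. The result lies in $L$. It has a colour, has no $\diamond$, and leaves a third gap empty, so it lies in $L_0$. It contains $c_ia_{i+1}\cdots a_jc_j$, which forces $a_{i+1}\cdots a_j\in R_{c_ic_j}$. Taking $i=0$ and $j=m$ also gives $c_0\in I$ and $c_m\in J$. ∎

By Lemmas 3, 10 and 11, $L\sim K$ if and only if $v\notin Z$. Since 2-EXPSPACE is closed under complement, this proves hardness.

It remains to pass to two letters. Number the letters $1,\dots,s$, and encode letter $i$ by
$$\kappa(i)=11\,x_i\,00\,x_i,\qquad x_i=0^i\,1\,0^{s+1-i}.$$
All codewords have the same length, and either half determines the codeword. The occurrences of $11$ mark their beginnings, so $\kappa(K)$ is first-order definable. By substitution, $L\sim K$ implies $\kappa(L)\sim\kappa(K)$.

Conversely, suppose $\kappa(L)\sim\kappa(K)$ and $w\in L$. By Lemma 3, $\kappa(w)$ has a witness $E$ for the encoded languages. Inserting one body $t$ alone gives a product of codewords, so $|t|$ is a multiple of their length. Suppose $t^*$ stands between the nonempty parts $x,y$ of a codeword $xy$ of the trunk. Then $xty$ is a product of codewords.

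If $|x|\le|y|$, the last of these codewords must be $xy$. So $t=t'x$, and we can replace $xt^*$ by $(xt')^*x$. This moves the term to the left boundary of the codeword and changes neither $\mathcal L(E)$ nor any $E^{[n]}$. We treat such terms from left to right. The terms with $|x|>|y|$ are moved symmetrically to the right boundary, from right to left.

Now all terms stand at boundaries of codewords, and all bodies are products of codewords. Decoding gives a witness for $w$. By Lemmas 10 and 11, $v\notin Z$. This completes the proof of Theorem 3. ∎

## 5 Conclusions and Future Research

When the teacher may choose any normal form, long uniform examples determine the hull of the language and nothing else about it. Equality of hulls thus seems a convenient criterion of success for this model. It is the least equivalence relation containing rough equivalence, and it has the same complexity as exact equivalence. Rough equivalence itself is two exponentials harder.

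Two problems are left open. Our lower bound uses the nondeterminism of regular expressions, and we do not know the exact complexity for deterministic automata. We also do not know the complexity of deciding whether two languages are joined by a chain of at most $j$ rough equivalences, for fixed $j\ge2$, or whether this is decidable.
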